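# Large Spatial Random Trees with Positive Rules Are Either Striped or Multiscale

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial random tree (SRT) is generated by a probabilistic context-free grammar whose rules split a rectangle horizontally or vertically. It describes an image only when its leaves fill a pixel grid. We prove that every 2-D grammar with positive rule probabilities, conditioned to fill a large $M\times M$ grid, belongs to one of two phases. In the *striped* phase, almost the entire image is cut into parallel strips of a fixed thickness $w$ and of almost full length. In the *multiscale* phase, long thin rectangles are rare at a typical pixel, uniformly in $M$. The log-probability of filling the grid is an area term plus a correction, which is asymptotic to $-\frac{3}{2w}M\log M$ in the first phase and is $O(M)$ in the second. With two or more states, both phases contain open sets of grammars. Positive grammars whose probabilities of splitting in each direction do not depend on the state are striped, while small positive perturbations of a quadtree grammar are multiscale.

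**Index Terms**

Branching processes, context-free grammars, guillotine partitions, multiscale models, phase transitions.

## I. Introduction

In this work, we ask whether a spatial random tree is a multiscale model of a large image. Pollak, Siskind, Harper, and Bouman [13] introduced SRTs to replace the fixed quadtree of earlier image models [4] by a random hierarchy of rectangles. They gave exact inference algorithms. They also observed that only some trees, called admissible, correspond to images, that the resulting normalizing constant is hard to compute, and that sampling admissible trees was an open problem.

Conditioning on admissibility forces the two children of every vertex to agree in one side length, and it is not clear what remains of the hierarchy afterwards. No such constraint exists in 1-D, where the asymptotics are universal. For a positive grammar, the Drmota–Lalley–Woods theorem [7, Ch. VII] shows that a sentence has length $n$ with probability asymptotic to $c\lambda^n n^{-3/2}$. Large conditioned multitype branching trees likewise have a common scaling limit under standard assumptions [12]. For unrestricted 2-D grammars, on the other hand, even the existence of an admissible tree is undecidable [14].

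Our main contribution is a structure theorem for all positive 2-D grammars on square grids. Either the conditioned tree collapses to a stack of 1-D trees, or the ancestors of a typical pixel grow in both directions. No positive grammar mixes the two behaviors. Our second contribution is to show that both behaviors occur on open sets of parameters, so that SRTs undergo a phase transition. The simplest grammar, with one state and no preferred direction, is striped and chooses the direction of its stripes at random.

The paper is organized as follows. Section II reviews SRTs, and Section III states the Dichotomy Theorem. Section IV studies trees of a fixed height. Section V proves the theorem, and Section VI exhibits grammars in each phase. Section VII discusses related work and the scope of the results. The longer auxiliary proofs are in the Appendix.

## II. Background

### A. Admissible Trees

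A grammar has nonterminal states $1,\dots,d$ and a distribution for the root state. A vertex in state $j$ splits into children with states $k,l$ and orientation $o\in\{h,v\}$ with probability $p^o_{jkl}$. With the remaining probability $t_j$, it becomes a pixel. Pixel values are summed out throughout. We call the grammar ***positive*** if all $p^o_{jkl}$ and $t_j$ are at least some $\delta>0$. From here through Section VI, all grammars are positive.

The ***shape*** of a vertex is its pair (height, width). A pixel has shape $(1,1)$. An $h$-split with children of shapes $(m,n)$ and $(m',n)$ has shape $(m+m',n)$. A $v$-split with children of shapes $(m,n)$ and $(m,n')$ has shape $(m,n+n')$. A finite tree is ***admissible*** if these rules give every vertex a shape. Each vertex then occupies a unique rectangle of the grid [13], which we call its ***cell***.

For functions on shapes, put

$$(f*_hg)(m,n)=\sum_{i=1}^{m-1}f(i,n)g(m-i,n),\qquad (f*_vg)(m,n)=\sum_{i=1}^{n-1}f(m,i)g(m,n-i),$$

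and $f*g=f*_hg+f*_vg$. Let $Z_j(m,n)$ be the probability that a tree with root state $j$ is admissible and has shape $(m,n)$. Then $Z_j(1,1)=t_j$, and on all other shapes

$$Z_j=\sum_{k,l}\left(p^h_{jkl}\,Z_k*_hZ_l+p^v_{jkl}\,Z_k*_vZ_l\right).\tag{1}$$

We write $P_M$ for the probability of shape $(M,M)$, and $T_M$ for the tree conditioned on this event.

### B. Weights

We remove the exponential dependence on area by a tilt, as is customary for conditioned branching processes [11]. With $Z=\sum_jZ_j$, define

$$\lambda=\sup_{m,n}\big(\delta Z(m,n)\big)^{1/mn},\qquad b_j(m,n)=\lambda^{-mn}Z_j(m,n),\qquad b=\sum_jb_j .$$

The ***weight*** of a tree of shape $(m,n)$ is $\lambda^{-mn}$ times the product of its rule probabilities. Thus $b(m,n)$ is the total weight of all trees of that shape. The letters $C,c$ denote positive constants which may depend on the grammar and may change from line to line.

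**Lemma 1.**

(a) *We have $b_j\ge(\delta/d)b$. On shapes other than $(1,1)$, we have $\delta\,b*b\le b\le d\,b*b$. In particular, $\delta b$ is supermultiplicative under both kinds of split.*

(b) *All the sums $\sum_nb(m,n)$ and $\sum_mb(m,n)$ are at most $1/\delta$.*

(c) *For every $\theta>0$, the function $b(m,n)e^{\theta mn}$ is unbounded.*

*Proof.* Eq. (1) gives $\delta\,b*b\le b_j\le b*b$ off $(1,1)$. Together with $\delta\le t_j\le1$, this gives (a).

By the definition of $\lambda$, we have $b\le1/\delta$. Hence $B(z)=\sum_nb(m,n)z^n$ is finite for $0<z<1$, and $B\ge\delta B^2$. Letting $z\uparrow1$ gives (b), the other sum being symmetric.

For (c), take a shape with $\delta b(m,n)e^{\theta mn}>1$ and concatenate copies of it. ■

Thus $\lambda$ is the least number for which $Z(m,n)\lambda^{-mn}$ is bounded, and it does not depend on the choice of $\delta$. Part (a) also gives

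$$P_M\asymp\lambda^{M^2}b(M,M),\qquad \mathbf P(T_M=T)\le C\,\frac{\operatorname{weight}(T)}{b(M,M)}.\tag{2}$$

## III. The Dichotomy Theorem

**Definition 1.** *A positive grammar is **striped** if $\sum_{m,n}b(m,n)<\infty$, and **multiscale** otherwise.*

Choose a pixel uniformly and independently of $T_M$. Let $\varphi_M(K,L)$ be the probability that it lies in some cell whose shorter side is at most $K$ and whose longer side is at least $L$.

**Theorem 1 (Dichotomy Theorem).** *Consider any positive 2-D grammar.*

(i) *If it is striped, there is an integer $w\ge1$ such that*

$$\log P_M=M^2\log\lambda-\Big(\frac{3}{2w}+o(1)\Big)M\log M .$$

*Moreover, for every $\varepsilon>0$, the following holds with probability tending to one. The tree $T_M$ has a family of disjoint cells, all of height $w$ or all of width $w$, whose other sides are at least $(1-\varepsilon)M$ and which cover at least $(1-\varepsilon)M^2$ pixels.*

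(ii) *If it is multiscale, then*

$$\log P_M=M^2\log\lambda+O(M),$$

*and $\varphi_M(K,L)\le CK/\log L$ for all $M,K\ge1$ and $L\ge2$.*

To see the contrast, fix a large $K$ and consider the smallest cell around a random pixel with both sides greater than $K$. In case (i), it reaches almost across the image. In case (ii), its size is tight as $M\to\infty$. Indeed, except with probability $CK/\log L$, its child containing the pixel has both sides less than $L$. The cell shares a side with that child. Its longer side is therefore less than $L'$, except with further probability $CL/\log L'$.

## IV. Trees of a Fixed Height

Every statement in this section has a counterpart for fixed widths, obtained by transposition.

### A. Surrounds

Fix a height $m$. Let $F_n$ be the vector $(b_j(m,n))_j$, and let $H_n$ be the contribution to $F_n$ from trees whose root is not a $v$-split. Put $F(z)=\sum F_nz^n$ and $H(z)=\sum H_nz^n$. Define

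$$Q(x,y)_j=\sum_{k,l}p^v_{jkl}x_ky_l,\qquad J(x)y=Q(x,y)+Q(y,x).$$

Then Eq. (1) reads

$$F=H+Q(F,F).\tag{3}$$

We use $|\cdot|$ for the sum of the absolute values of the entries of a vector or matrix. For $x\ge0$, every entry of $J(x)$ lies between $2\delta|x|$ and $2|x|$. Let $\rho_m$ be the spectral radius of $J_*=J(F(1))$. We call the height $m$ ***critical*** if $\rho_m=1$.

A ***surround*** is a path of $v$-splits ending at an unexpanded vertex, the *hole*. At each split, the child off the path carries an admissible tree of height $m$, called a *side tree*. The *length* of the surround is the total width of its side trees. Its weight is the product of their weights and of the rule probabilities on the path.

Let $S_s$ be the matrix of total weights of surrounds of length $s$, indexed by root state and hole state. Then $S_0=I$ and

$$S(z)=\sum_sS_sz^s=\sum_{i\ge0}J(F(z))^i .$$

The next two lemmas are uniform in $m$. Their constants depend only on $d$ and $\delta$.

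**Lemma 2.** *We have $\rho_m\le1$, and*

(a) $|S_s|\le Cs\,b(m,s)$ *for* $s\ge1$;

(b) $|S_s|\le C$ *for* $s\ge0$;

(c) $|S(z)|\le C(1-z)^{-1/2}$ *for* $0\le z<1$.

*Proof.* See Appendix. ■

**Lemma 3.** *With $A_m=\exp(C\log^2(2m))$,*

$$b(m,n)\le A_m/n,\qquad \sum_{n\ge\ell}b(m,n)\le A_m\ell^{-1/2}.$$

*Proof.* See Appendix. ■

### B. Asymptotics in the Width

Let $\nu(m)$ be the least number of terms in a representation of $m$ as a sum of critical heights, with repetitions allowed. Put $\nu(m)=\infty$ if there is no such representation.

**Proposition 1.** *Fix $m$ and let $n\to\infty$.*

(a) *If $\nu(m)<\infty$, then $b(m,n)\asymp n^{-3\nu(m)/2}$. Otherwise, $b(m,n)$ decays faster than every power of $n$.*

(b) *If none of the heights $1,\dots,m$ is critical, then $b(m,n)$ decays exponentially.*

(c) *Let $\nu(m)<\infty$ and $\varepsilon>0$, and condition the tree on its root state and on shape $(m,n)$. With probability tending to one, it has $\nu(m)$ disjoint cells of width at least $(1-\varepsilon)n$ whose heights are critical and sum to $m$.*

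*Proof.* See Appendix. ■

## V. Proof of the Dichotomy Theorem

### A. The Striped Phase

Call a shape ***$K$-thick*** if both its sides exceed $K$. For a function $f\ge0$ on shapes, let

$$\alpha_K(f)=\sup_{n>K}\sum_{i\le K}\big(f(i,n)+f(n,i)\big),$$

$$\beta_K(f)=\sum_{n>K}\ \sum_{\substack{i,i'\le K\\ i+i'>K}}\big(f(i,n)f(i',n)+f(n,i)f(n,i')\big).$$

Put $\eta=1/(16d^2)$.

**Lemma 4.** *Suppose that $f\le d\,f*f$ on $K$-thick shapes and that $\alpha_K(f),\beta_K(f)\le\eta$. Then the sum of $f$ over all $K$-thick shapes is at most $1$.*

*Proof.* Let $G_A$ be this sum restricted to areas at most $A$. Sorting splits by their number of $K$-thick children gives

$$G_A\le d\,(\eta+4\eta G_{A-1}+2G_{A-1}^2).$$

By induction, $G_A\le2d\eta\le1$. ■

**Proposition 2.** *A grammar is striped if and only if $\alpha_K(b),\beta_K(b)<\eta$ for some $K$. In that case both quantities tend to zero as $K\to\infty$, and the set of critical heights and widths is finite and nonempty.*

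*Proof.* The condition is sufficient by Lemmas 4 and 1(b). Conversely, suppose that $b$ is summable, and let $r_K$ be its sum over shapes with a side greater than $K$. Then $\alpha_K(b)\le r_K\to0$ and $\beta_K(b)\le r_K^2$. Also $\rho_m\le2d\sum_nb(m,n)\to0$, so only finitely many heights are critical. The same holds for widths.

Suppose that no height or width is critical, and fix $K$ with $\alpha_K(b),\beta_K(b)<\eta$. Put $f(m,n)=b(m,n)e^{\theta mn}$. By Proposition 1(b), for small $\theta>0$ the function $f$ is bounded on shapes with a side at most $K$, and it still has $\alpha_K(f),\beta_K(f)<\eta$. Lemma 4 shows that $f$ is bounded everywhere, contradicting Lemma 1(c). ■

*Proof of Theorem 1(i).* Let $w$ be the largest integer which is a critical height or a critical width, and put $\gamma=3/(2w)$. Cut the square into $\lfloor M/w\rfloor$ strips of thickness $w$, in a direction for which $w$ is critical, and cut what remains into pixels. Lemma 1(a) and Proposition 1(a) give

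$$\log b(M,M)\ge-\gamma M\log M-CM.\tag{4}$$

For the upper bound, we reward each tree according to its thin cells and show that the total rewarded weight stays bounded.

Fix $\varepsilon\in(0,1/8)$. Choose $K\ge3$ with $\varepsilon^2\gamma K>1$ and $\alpha_K(b),\beta_K(b)<\eta$. A *piece* is a cell which is not $K$-thick but whose parent is. The pieces of a $K$-thick tree partition its rectangle. Each piece has a thickness $m\le K$ and a length $\ell>K$. We compute $\nu(m)$ from critical heights or critical widths according to the direction of the piece. In either case, $\nu(m)\ge m/w$.

Call a piece *good* if $\ell\ge(1-\varepsilon)M$ and $\nu(m)\le(1+\varepsilon)m/w$. Give each piece the reward

$$\exp\Big(\pi\,m\ell\,\frac{\log M}{M}\Big),\qquad 
\pi=\begin{cases}(1-\varepsilon^2)\gamma&\text{if it is good,}\\ (1-\varepsilon^2)(1+\varepsilon)\gamma&\text{otherwise.}\end{cases}$$

Define $f$ on shapes with both sides at most $M$ as follows. If exactly one side is at most $K$, then $f$ is $b$ times the reward. If the shape is $K$-thick, then $f$ is the sum, over all trees of that shape, of the weight times the product of the rewards of the pieces. On all other shapes, put $f=0$. Then $f\le d\,f*f$ on $K$-thick shapes.

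We claim that on a shape of thickness $m\le K$ and length $\ell>K$,

$$f\le C\ell^{-\varepsilon^2\gamma m},\tag{5}$$

where $C$ may depend on $K$ and $\varepsilon$ but not on $M$. We use Proposition 1(a) and the inequality $x(\log M)/M\le\log x$ for $3\le x\le M$. There are three cases.

- For a good piece, $b\le C\ell^{-\gamma m}$ and the reward is at most $\ell^{(1-\varepsilon^2)\gamma m}$.
- If $\nu(m)>(1+\varepsilon)m/w$, the same two bounds hold with $\gamma$ replaced by $(1+\varepsilon)\gamma$.
- If $\ell<(1-\varepsilon)M$, take $x=(1+\varepsilon)\ell$. The reward is at most $(2\ell)^{(1-\varepsilon^2)\gamma m}$, and again $b\le C\ell^{-\gamma m}$.

This proves (5). On each fixed shape of a piece, $f\to b$ as $M\to\infty$. Since $\varepsilon^2\gamma K>1$, the domination (5) gives $\alpha_K(f)\to\alpha_K(b)$ and $\beta_K(f)\to\beta_K(b)$. By Lemma 4, $f(M,M)\le1$ for large $M$.

Let $Y$ be the total area of the pieces of $T_M$ which are not good. By (2),

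$$\mathbf E\exp\Big((1-\varepsilon^2)\gamma\,(M^2+\varepsilon Y)\frac{\log M}{M}\Big)\le\frac{C}{b(M,M)}.\tag{6}$$

Since $Y\ge0$ and $\varepsilon$ is arbitrary, Eqs. (2), (4), and (6) give the formula for $\log P_M$. Jensen's inequality in (6), together with (4), also gives $\mathbf EY\le2\varepsilon M^2$ for large $M$.

Now condition on the tree above the pieces, including their shapes and states. The subtree of each piece is a tree conditioned on its root state and shape, so Proposition 1(c) applies to each good piece. It supplies cells of thicknesses $w_i\le w$ with

$$\sum_i(w-w_i)=w\nu(m)-m\le\varepsilon m .$$

The cells with $w_i\ne w$ therefore have total thickness at most $w\varepsilon m$. We obtain disjoint cells of thickness $w$ and length at least $(1-2\varepsilon)M$ which cover, in expectation, at least $(1-(w+3)\varepsilon-o(1))M^2$ pixels.

Consider the central square of side $(1-4\varepsilon)M$. Any of these cells which meets it crosses it completely. Since the cells are disjoint, all those which meet it are parallel. The others cover at most $8\varepsilon M^2+O(M)$ pixels. Markov's inequality, with $\varepsilon$ arbitrarily small, completes the proof. ■

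The strips constructed here always lie in a direction for which $w$ is critical.

### B. The Multiscale Phase

We first show that divergence of $\sum b$ forces a shape of substantial weight at every large scale.

**Lemma 5.** *Suppose that the grammar is multiscale. For every sufficiently large integer $\ell$, some shape with longer side in $(\ell,2\ell]$ and shorter side greater than $\log^3\ell$ has $b\ge\ell^{-4}$.*

*Proof.* Suppose that this fails for a large $\ell$. We show that $b$ is summable.

Call a shape *small* if both sides are at most $\ell$. Call any other shape *thin* if its shorter side is at most $\log^3\ell$, and *large* otherwise. By Lemma 3, the thin shapes have total weight at most $\ell^{-1/2+o(1)}$. Those with a prescribed longer side have total weight at most $\ell^{-1+o(1)}$.

Fix a height $m$ with $\log^3\ell<m\le\ell$. Let $X_R$ be the total weight of the surrounds of length at most $R$ whose side trees are all small. Any such surround longer than $\ell$ has an initial segment with length in $(\ell,2\ell]$. Hence, by Lemma 2(a,c) and our supposition,

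$$X_R\le\sum_{s\le\ell}|S_s|+X_R\sum_{\ell<s\le2\ell}|S_s|\le C\ell^{1/2}+C\ell^{-2}X_R .$$

Thus $X_R\le C\ell^{1/2}$ for all $R$. The same holds for widths.

In a tree of large shape, descend from the root into the non-small child for as long as exactly one child is small. If both sides of the root exceed $\ell$, no step is taken. Otherwise, the path is one of the surrounds just counted. We stop at a large vertex whose children are both small or both non-small.

Let $G_A$ be the sum of $b$ over large shapes of area at most $A$. The subtrees of area at most $A$ at which we can stop fall into three classes.

- Both children are small. The longer side is then in $(\ell,2\ell]$, so the total weight is at most $4\ell^{-2}$.
- Both children are large. The total weight is at most $CG_{A-1}^2$.
- One child is thin, and the other is thin or large. Since the parent is large, their common side is the longer side of the thin child. The total weight is at most $\ell^{-1+o(1)}(\ell^{-1/2+o(1)}+G_{A-1})$.

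Consequently,

$$G_A\le C\ell^{1/2}\big(\ell^{-3/2+o(1)}+\ell^{-1+o(1)}G_{A-1}+G_{A-1}^2\big),$$

where the $o(1)$ terms do not depend on $A$. For large $\ell$, induction gives $G_A\le\ell^{-3/4}$ for all $A$. Hence $b$ is summable, a contradiction. ■

**Proposition 3.** *If the grammar is multiscale, then $b(M,M)\ge e^{-CM}$.*

*Proof.* For each $i\ge i_0$, Lemma 5 with $\ell=4^i$ provides a tile with sides at most $2\cdot4^i$, area at least $4^ii^3$, and $\log(\delta b)\ge-Ci$. Let $I$ be minimal with $4^I\ge M$. We may assume that $I\ge i_0$.

Starting with the whole square as the only leftover rectangle, perform stages $i=I,I-1,\dots,i_0$. At stage $i$, cut from a corner of each leftover rectangle the largest possible array of copies of tile $i$. Each rectangle leaves at most two new leftovers, each with shorter side less than $2\cdot4^i$. Their combined half-perimeter exceeds that of the old rectangle by at most $2\cdot4^i$. A rectangle in which the tile does not fit is left unchanged, and it satisfies the same bounds.

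There are at most $2^{I-i}$ leftovers before stage $i$. The total half-perimeter therefore never exceeds

$$2M+\sum_{i\le I}2^{I-i}\cdot2\cdot4^i\le18M .$$

It follows that the leftover area before stage $i$ is at most $C4^iM$, so this stage uses at most $CM/i^3$ tiles. After the last stage, the leftover area is at most $CM$, and we cut it into pixels. All cuts are guillotine cuts, so supermultiplicativity gives

$$\log\big(\delta b(M,M)\big)\ge-CM\sum_ii^{-2}-CM.\qquad■$$

The next lemma shows that long thin cells have a cost, however they are arranged. For $K\le\log\ell$, call a cell *eligible* if its height is at most $K$, its width is at least $\ell$, and its parent has height greater than $K$. Eligible cells are disjoint and are created by $h$-splits. Let $N_\ell$ be their number in $T_M$.

**Lemma 6.** *For every positive grammar, all sufficiently large $\ell$, all $K\le\log\ell$, and all $M\ge\ell$,*

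$$\mathbf E\,\ell^{N_\ell/10}\le\frac{C}{b(M,M)}\exp\Big(\frac{M^2}{\ell\log\ell}\Big).$$

*Proof.* Put $y=\ell^{1/10}$ and $\theta=1/(\ell\log\ell)$. We consider trees in which some eligible cells are marked. Multiply the weight of such a tree by $y$ for each mark, and by $e^{-\theta mn}$ if its shape is $(m,n)$. Define three functions.

- $\tilde b(m,n)$ is $b(m,n)e^{-\theta mn}$ for $n\ge\ell$, and zero otherwise.
- $f$ is $y\tilde b$ on heights at most $K$, and zero otherwise.
- $g$ is the total modified weight of trees with at least one mark on heights greater than $K$, and zero otherwise.

Write $\|g\|=\sum_{m,n}g(m,n)$ and $\|g\|_*=\sup_n\sum_mg(m,n)$. Note that $\|g_1*_hg_2\|\le\|g_1\|_*\|g_2\|$ for nonnegative functions.

By Lemma 1(b), heights above $\log^3\ell$ contribute at most $\delta^{-1}\sum_{m>\log^3\ell}e^{-m/\log\ell}$ to $\|\tilde b\|$. Lemma 3 handles the smaller heights. We obtain

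$$\|\tilde b\|\le\ell^{-1/2+o(1)},\qquad\|f\|\le\ell^{-2/5+o(1)},\qquad\|f\|_*\le\ell^{-9/10+o(1)}.\tag{7}$$

In a tree counted by $g$, follow the marks through $v$-splits for as long as only one child contains marks. The path is a surround. It ends at an $h$-split, or at a $v$-split with marks in both children. Let $\chi$ be the contribution to $g$ from trees whose root is of one of these two kinds. With $S_s$ taken at height $m$,

$$g(m,n)\le\sum_s|S_s|e^{-\theta s}\chi(m,n-s).$$

Lemma 2(b,c) now gives

$$\|g\|\le C\theta^{-1/2}\|\chi\|,\qquad\|g\|_*\le C\|\chi\|.\tag{8}$$

Splitting at the root gives $\chi\le d\,g*_vg+2d\,(f+g)*_h(\tilde b+f+g)$, and hence

$$\|\chi\|\le C\|g\|^2+C\big(\|f\|_*+\|g\|_*\big)\big(\|\tilde b\|+\|f\|+\|g\|\big).\tag{9}$$

Eq. (8) remains true with $g$ and $\chi$ restricted to areas at most $A$. Eq. (9) remains true with $\chi$ restricted to areas at most $A+1$ and $g$ to areas at most $A$. We may therefore prove $\|\chi\|\le\ell^{-6/5}$ by induction on $A$. Given this bound for $A$, Eq. (8) yields $\|g\|\le\ell^{-7/10+o(1)}$ and $\|g\|_*\le C\ell^{-6/5}$. Then (7) and (9) yield, for $A+1$,

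$$\|\chi\|\le\ell^{-7/5+o(1)}+\ell^{-13/10+o(1)}\le\ell^{-6/5}.$$

In particular, $g(M,M)\le1$. Summing over all sets of marks and using (2),

$$\mathbf E(1+y)^{N_\ell}\le C\,\frac{b(M,M)+e^{\theta M^2}g(M,M)}{b(M,M)}\le\frac{Ce^{\theta M^2}}{b(M,M)}.\qquad■$$

*Proof of Theorem 1(ii).* The estimate for $\log P_M$ follows from (2), Lemma 1(b), and Proposition 3.

For the bound on $\varphi_M$, we may assume that $L$ is large, $K\le\log L$, and $L\le M$, since otherwise it is trivial. For $L\le\ell\le M$, Lemma 6, Proposition 3, and Jensen's inequality give

$$\mathbf EN_\ell\le\frac{C}{\log\ell}\Big(\frac{M^2}{\ell\log\ell}+M\Big).$$

Suppose that a pixel lies in a cell of height at most $K$ and width at least $L$. The largest such cell has width in $[\ell,2\ell)$ for some $\ell=2^iL\le M$. It is eligible for that $\ell$ and has area at most $2K\ell$. Adding the transposed case,

$$\varphi_M(K,L)\le CK\sum_{\ell=2^iL\le M}\Big(\frac1{\log^2\ell}+\frac{\ell}{M\log\ell}\Big)\le\frac{CK}{\log L}.\qquad■$$

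## VI. Illustrations of the Two Phases

The Dichotomy Theorem does not say which phases occur. The following theorem shows that both do, and that every thickness is possible.

**Theorem 2.** *The following hold for positive 2-D grammars with $d$ states.*

(a) *The striped grammars form an open set.*

(b) *Suppose that $p^h=\sum_{k,l}p^h_{jkl}$ and $p^v=\sum_{k,l}p^v_{jkl}$ do not depend on $j$. Then the grammar is striped, $w=1$, and*

$$\lambda=4(1-p^h-p^v)\max(p^h,p^v).$$

*The strips are horizontal if $p^v>p^h$ and vertical if $p^h>p^v$. If $p^h=p^v$, each direction has limiting probability $1/2$.*

(c) *Let $d\ge2$. Suppose that $p^h_{122}$, $p^v_{211}$, and $t_1$ are at least $1/3$, while $t_2$ and all other splitting probabilities are at most $\varepsilon$. If $\varepsilon$ is small enough in terms of $d$, the grammar is multiscale. Moreover, each finite tree of cuts of the unit square at dyadic rational positions occurs, after scaling, at the top of $T_{2^r}$ with probability bounded away from zero as $r\to\infty$.*

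(d) *For every $d\ge2$, there is a nonempty open set of striped grammars with $w=d$.*

*Proof.* See Appendix. ■

Part (b) covers every positive model which draws an oriented Galton–Watson tree first and then places Markov hidden states on it. Such a model always collapses to strips one pixel thick.

In part (c), setting $\varepsilon=0$ and starting from state $1$ would leave only the complete quadtrees admissible. A small perturbation preserves the hierarchy while making even its coarsest cuts random. This is the combination that SRTs were designed to provide.

## VII. Discussion and Conclusions

### A. Sampling

Once the image size is prescribed, an exact sampler follows from the standard recursive method [8]. One tabulates Eq. (1) in $O(d^3M^3)$ arithmetic operations, and then chooses each split in proportion to its term. Theorem 1 describes the output of this or any other correct sampler. In the striped phase, nearly all of a sample consists of strips of bounded thickness. Given the tree above the pieces of Section V-A, including their states, those pieces are independent.

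### B. Related Models and Methods

Guillotine partitions have been enumerated up to combinatorial equivalence [1, 3], a setting without integer side lengths to be matched. Ordered sequences of breaks of a grid are counted in [10], with an emphasis on divisibility. Random dyadic tilings [9] restrict the cuts to midpoints. In the fragmentation process of [5], the dependence of a split on the shape is prescribed, whereas here it is produced by the conditioning. We know of no earlier classification of conditioned 2-D grammars.

Several of our tools are classical. The critical case of Proposition 1 adapts the square-root singularity analysis behind the Drmota–Lalley–Woods theorem [7] to an input $H$ which need not be analytic at $1$. The noncritical case is a one-large-jump estimate of the kind studied in [6]. Lemma 5 is similar in spirit to the Aizenman–Lebowitz lemma [2], which finds rectangles at every scale in bootstrap percolation.

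### C. Scope

Positivity cannot simply be dropped. Consider the sparse grammar with root state $1$ and rules

$$1\xrightarrow{h}2,1,\qquad 1\xrightarrow{h}2,2,\qquad 2\xrightarrow{v}3,2,\qquad 2\xrightarrow{v}3,3,$$

each of probability $1/2$, where state $3$ always becomes a pixel. Every admissible tree is cut into rows, yet $P_M=2^{1-M^2}$ for $M\ge2$, with no $M\log M$ correction.

Our results concern the prior law of the tree in two dimensions. We have not treated the posterior law given pixel values, higher dimensions, or the existence of a scaling limit in the multiscale phase.

## Appendix

### Proof of Lemma 2

(a) Delete the hole and its parent, and put the sibling of the hole in the place of the parent. The result is a tree of shape $(m,s)$. One rule has been removed and at most one has been changed, so the new weight is at least $\delta$ times the old one. To recover the surround, it suffices to name one of at most $2s$ vertices of height $m$, a side, and two states. This gives (a).

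(b) Let $s\ge1$. Changing the root state changes one rule, so every row sum of $S_s$ is at least $(\delta/d)|S_s|$. Nesting $q$ surrounds of length $s$ is injective, so $S_{qs}\ge S_s^q$ entrywise. By (a),

$$\big((\delta/d)|S_s|\big)^q\le Cqs\quad\text{for all }q.$$

Hence $|S_s|\le d/\delta$. In particular, $S(z)$ is finite for $z<1$, which implies $\rho_m\le1$.

(c) Write $\rho=\rho_m$ and $\Delta=F(1)-F(z)$. Subtracting Eq. (3) at $z$ from Eq. (3) at $1$ gives

$$(I-J_*)\Delta+Q(\Delta,\Delta)=H(1)-H(z).\tag{10}$$

Let $\zeta$ be the left Perron vector of $J_*$ with $|\zeta|=1$. The entries of $J_*$ are within a factor $1/\delta$ of one another, so every entry of $\zeta$ is at least $\delta/d$. Put $\xi=1-\rho+2\delta|\Delta|$. Then

$$\zeta J(F(z))=\rho\zeta-\zeta J(\Delta)\le(1-\xi)\zeta,$$

and so $|S(z)|\le C/\xi$. It remains to show that $\xi\ge c\sqrt{1-z}$.

This is clear if $\rho<1/2$. Otherwise $|F(1)|\ge1/(4d)$, and (3) gives $\zeta H(1)=(1-\rho/2)\zeta F(1)\ge c$. Applying $\zeta$ to (10),

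$$c(1-z)\le\zeta\big(H(1)-H(z)\big)\le(1-\rho)|\Delta|+|\Delta|^2\le C\xi^2.\qquad■$$

### Proof of Lemma 3

Let $E_m=\sum_nn|H_n|$, computed at height $m$. Differentiating (3) gives $F'=SH'$. By Lemma 2(b), it follows that $n\,b(m,n)\le CE_m$.

We have $E_1=b(1,1)\le1/\delta$. For $m\ge2$, Lemma 1(b) gives

$$E_m\le2d\sum_{i\le m/2}\sum_nn\,b(i,n)\,b(m-i,n)\le Cm\max_{i\le m/2}E_i .$$

Iterating at most $\log_2m$ times yields $E_m\le\exp(C\log^2(2m))$. This proves the first bound.

For the second, apply $\zeta$ to (10) and use $\rho_m\le1$ to get $\delta|\Delta|^2\le E_m(1-z)$. At $z=1-1/\ell$, we also have $|\Delta|\ge(1-e^{-1})\sum_{n\ge\ell}b(m,n)$. ■

### Proof of Proposition 1

All three parts are proved by induction on $m$, and constants may depend on $m$. Let $\zeta,\psi$ be left and right Perron vectors of $J_*$, normalized by $\zeta\psi=1$. If $m=1$, then $H_n=0$ for $n\ge2$. Otherwise,

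$$|H_n|\le d\sum_{i=1}^{m-1}b(i,n)\,b(m-i,n).\tag{11}$$

*(a) The noncritical case.* Here $\nu(m)=\min_{0<i<m}(\nu(i)+\nu(m-i))$, where an empty minimum is $\infty$. The lower bound follows from supermultiplicativity.

By (11), $|H_n|=O(n^{-\sigma})$, where $\sigma=3\nu(m)/2$, or $\sigma$ is arbitrary if $\nu(m)=\infty$. Suppose that $F_i\le Ai^{-\sigma}\psi$ for all $i<n$. Then

$$F_n\le H_n+\sum_{i\le n/2}J(F_i)F_{n-i}\le H_n+An^{-\sigma}\sum_{i\le n/2}(1-i/n)^{-\sigma}J(F_i)\psi .$$

By dominated convergence, the last sum tends to $\rho_m\psi$, and $\rho_m<1$. Choose $n_0$ beyond which this sum is at most $\frac12(1+\rho_m)\psi$. Then choose $A$ large enough to cover $n\le n_0$ and to absorb $H_n$. Induction on $n$ gives $F_n\le An^{-\sigma}\psi$ for all $n$.

*(a) The critical case.* By (11) and the induction hypothesis, $|H_n|=O(n^{-3})$. Thus $F$, $H$, and $H'$ are continuous on the closed unit disc, where (10) remains valid. Let $z\to1$ in this disc, and write $\Delta=a\psi+\Delta_\perp$ with $\zeta\Delta_\perp=0$.

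The matrix $I-J_*$ is invertible on the kernel of $\zeta$, so (10) gives $|\Delta_\perp|=O(|1-z|+|\Delta|^2)$. Applying $\zeta$ to (10), with $q=\zeta Q(\psi,\psi)>0$, we get

$$qa^2=(1-z)\,\zeta H'(1)+o\big(|a|^2+|1-z|\big).$$

Since $a$ is continuous and is positive for $0<z<1$, it follows that $a\sim c\sqrt{1-z}$.

The matrix $J(F(z))=J_*-J(\Delta)$ has a simple eigenvalue $1-2qa(1+o(1))$, whose spectral projection tends to $\psi\zeta$. Its other eigenvalues stay away from $1$. Therefore

$$S(z)=\frac{\psi\zeta+o(1)}{2qa}.$$

Differentiating (3) gives $F'=SH'$ and $F''=SH''+2SQ(F',F')$. Hence, for some $c'>0$,

$$F''=(c'\psi+o(1))(1-z)^{-3/2}+SH''.$$

At every $z\ne1$ in the closed disc, each entry of $F(z)$ is strictly smaller in modulus than at $1$, because all its coefficients are positive. So $J(F(z))$ has spectral radius less than $1$, and $S$ is bounded outside any neighborhood of $1$.

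On the circle $|z|=1-1/n$, we have $H''=O(\log n)$, $\int|S|=O(1)$, and $\int|1-z|^{-3/2}=O(\sqrt n)$. Cauchy's formula on this circle gives

$$n(n-1)F_n=c'\psi\,[z^{n-2}](1-z)^{-3/2}+o(\sqrt n).$$

Thus $b(m,n)\asymp n^{-3/2}$, as required, since $\nu(m)=1$.

*(b)* By (11) and induction, $H$ has radius of convergence greater than $1$. Since $I-J_*$ is invertible, the implicit function theorem continues $F$ analytically to a neighborhood of $1$. By Pringsheim's theorem, the radius of convergence of $F$ exceeds $1$.

*(c)* If $m$ is critical, the root cell suffices. Otherwise, part (a) and Lemma 1(a) give the following for large $n$ and any root state.

- The root is an $h$-split with probability at least $c$.
- It is an $h$-split into heights $i$ and $m-i$ with $\nu(i)+\nu(m-i)>\nu(m)$ with probability $o(1)$.
- It is a $v$-split whose narrower child has width greater than $s$ with probability at most $C\sum_{i>s}b(m,i)$.

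Follow the wider child through successive $v$-splits. Choose $R$ large, then $s$ large, and then let $n\to\infty$. With probability arbitrarily close to one, we reach an $h$-split within $R$ steps, having lost at most $Rs$ columns, and this split satisfies $\nu(i)+\nu(m-i)=\nu(m)$. The induction hypothesis applies to its two children. ■

### Proof of Theorem 2

*(a)* Suppose that each rule probability changes by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. Then $Z(m,n)$ changes by a factor between $e^{-2\varepsilon mn}$ and $e^{2\varepsilon mn}$. Hence $\lambda$, and with it each $b(m,n)$, depends continuously on the grammar. The bound $b(i,n)\le A_i/n$ of Lemma 3 and its transpose are locally uniform, so $\alpha_K(b)$ and $\beta_K(b)$ are continuous as well. Proposition 2 gives the claim.

*(b)* Assume that $p^v\ge p^h$, and put $t=1-p^h-p^v$. By (1), all the $b_j$ coincide. The function $f=p^vb_1$ satisfies $f\le f*f$ off $(1,1)$, and

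$$f(n,1)\le f(1,n)=\frac1n\binom{2n-2}{n-1}x^n,\qquad x=\frac{p^vt}{\lambda}.$$

Since $f$ is bounded, $x\le1/4$. Therefore $\sum_{n\ge2}f(1,n)\le1/4$, and each term of this sum is at most $1/16$. Let $G_A$ be the sum of $f$ over $1$-thick shapes of area at most $A$. Counting as in Lemma 4,

$$G_A\le\tfrac1{32}+\tfrac14G_{A-1}+2G_{A-1}^2 .$$

By induction, $G_A\le1/16$, so the grammar is striped.

Here $\rho_m=2\sum_nf(m,n)$, which is at most $1/4$ for $m\ge2$. The same bound holds for widths at least $2$. The spectral radius at width $1$ is at most $(p^h/p^v)\rho_1$. Proposition 2 therefore forces $\rho_1=1$, which gives $w=1$ and $x=1/4$.

If $p^v>p^h$, no width is critical, so the strips are horizontal. If $p^v=p^h$, the law of the cuts is invariant under transposition. For small $\varepsilon$, the two directions in Theorem 1(i) exclude each other, because cells cannot cross. Each therefore has limiting probability $1/2$.

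*(c)* In this part and the next, $C$ depends only on $d$. In particular, it does not depend on $\delta$ or $\varepsilon$.

The two main splitting rules give $b_1(2m,2n)/3\ge(b_1(m,n)/3)^4$. Since $b$ is bounded, $b_1\le3$ everywhere. It follows that $b_2\le3$, because $b_1(2m,n)\ge b_2(m,n)^2/3$. It also follows that $1/\lambda=b_1(1,1)/t_1\le9$.

Call the following triples (state, height, width) *regular*:

$$(1,2^r,2^r)\ \text{ and }\ (2,2^r,2^{r+1})\ \text{ for }r\ge0,\qquad (j,1,1)\ \text{ for }j\ge3.$$

Write $b_j=a_j+g_j$, where $a$ is supported on regular triples and $g$ on the others.

For $f\ge0$, let $[f]$ be the supremum, over $r$, of the sums of $f$ over the sets $\{2^r\le m<2^{r+1}\}$ and $\{2^r\le n<2^{r+1}\}$. Then $[a_j]\le9$. Moreover,

$$[f*_vf']\le4[f][f'],$$

and likewise for $*_h$. Indeed, on a block of heights the sum is at most $[f][f']$. On a block of widths, the wider child lies in one of two blocks, and the narrower child is summed over a single height.

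A main rule applied to two regular children produces a regular parent. Hence Eq. (1) gives $g\le\mathcal Lg+e$, where

$$(\mathcal Lg)_1=2a_2*_hg_2,\qquad(\mathcal Lg)_2=2a_1*_vg_1,\qquad(\mathcal Lg)_j=0\quad(j\ge3).$$

The term $e$ collects $g_2*_hg_2$, $g_1*_vg_1$, the terms $\varepsilon\,b*b$, and $b_2(1,1)\le9\varepsilon$.

We claim that $\mathcal L^3g=0$. Each application of $\mathcal L$ attaches a regular rectangle to an irregular one along a side which is a power of two, and the result is irregular. Orientations alternate. Suppose that three steps were possible. Before the second step, both sides would be powers of two. By irregularity, the second step adds to one side a *different* power of two. That side is then not a power of two, but the third step must attach along it. This proves the claim.

Thus $g\le(I+\mathcal L+\mathcal L^2)e$. Let $G_A$ be $\sum_j[g_j]$, with $g$ restricted to areas at most $A$. Then

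$$G_A\le C\big(G_{A-1}^2+\varepsilon(1+G_{A-1})^2\big).$$

For small $\varepsilon$, induction gives $\sum_j[g_j]\le C\varepsilon$.

It follows that $|F(1)|\le C$ at every height. All entries of $J_*$ are then at most $C\varepsilon$, except for one off-diagonal entry which is at most $C$. So $|J_*^2|\le C\varepsilon$, and no height is critical. The same holds for widths. By Proposition 2, the grammar is multiscale.

For the last assertion, list the regular values of $b_1$ and $b_2$ in order of area. By (1), each is at most the square of its predecessor plus $C\varepsilon$. Suppose that one of them is at most $1/2$. Then all sufficiently late ones are at most $C\varepsilon$. For some $K$, the sum of $b$ over any single height or width greater than $K$ is therefore at most $C\varepsilon$.

Let $B<\infty$ be the total weight of the shapes with a side at most $K$, and let $G'_A$ be that of the $K$-thick shapes of area at most $A$. The children of a $K$-thick cell share a side greater than $K$, so

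$$G'_A\le C\varepsilon(B+G'_A).$$

This makes $b$ summable, a contradiction. Hence $b_1(2^r,2^r)>1/2$ for all $r$.

Any finite tree of dyadic cuts can be refined to a $2^q\times2^q$ array of equal squares, for some $q\ge1$. Give these squares state $1$. For every $r\ge q$ and every root state, the trees of shape $(2^r,2^r)$ which begin in this way have total weight at least $(\delta/2)^{4^q}$. Since $b\le1/\delta$, their conditional probability is bounded away from zero.

*(d)* Suppose that $t_1$, $p^v_{ddd}$, and $p^h_{j,j-1,1}$ for $2\le j\le d$ are at least $1/3$, and that all other rule probabilities are at most $\varepsilon$. This set of grammars has nonempty interior. Now call $(j,j,1)$ regular for $j<d$, and call $(d,d,n)$ regular for every $n$.

The argument of Lemma 1(b), applied to the rule $d\xrightarrow{v}d,d$, gives $\sum_nb_d(d,n)\le3$. Since $b_d(d,1)\ge3^{1-2d}\lambda^{-d}$, we get $1/\lambda\le C$. The regular part $a$ therefore has total sum at most $C$.

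Repeat the decomposition $g\le\mathcal Lg+e$ of part (c), using the total sum as the norm. Main rules again take regular children to regular parents. The main $v$-rule contributes nothing to $\mathcal L$, because $g_d$ vanishes at height $d$. The main $h$-rules make $(\mathcal Lg)_j$ depend only on states smaller than $j$. Hence $\mathcal L^d=0$, and the same induction shows that $g$ has total sum at most $C\varepsilon$. The grammar is striped.

At every height other than $d$, all entries of $J_*$ are at most $C\varepsilon$. At every width, $J_*$ is within $C\varepsilon$ of a strictly triangular matrix with entries at most $C$. For small $\varepsilon$, none of these heights or widths is critical. By Proposition 2, the height $d$ is critical, and so $w=d$. ■
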